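\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HL}{\mathsf{H}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}

\title{The Capacity Region for Mutual Privacy in Bidirectional Relaying Is Uncomputable\\ Below a Fixed Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
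\maketitle

\begin{abstract}
In the broadcast phase of decode-and-forward bidirectional relaying, the relay can add a confidential message for one node, and the resulting secrecy capacity region has a single-letter formula. This work treats the case in which each node gets a confidential message, under the weak secrecy criterion. Time sharing approximates the capacity region within a factor of two. We show that there is a small absolute constant $c>0$ such that no algorithm approximates it within a factor $1+c$ for all discrete memoryless channels with rational transition probabilities, the alphabets being part of the input. This holds even for \textit{more capable} channels, whose capacity region without secrecy is known, and even if only one of the two additional messages is confidential. For general channels it also holds without any secrecy constraint, and thus for the classical two-receiver broadcast channel.
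\end{abstract}

% =====================================================================
\section{Introduction}

In bidirectional relaying, two nodes exchange messages through a relay that first decodes both messages and then broadcasts them. The broadcast phase is easier than general broadcasting, because each node already knows the message intended for the other one. Its capacity region is known for every discrete memoryless channel \cite{OSBB}.

Wyrembelski and Boche \cite{WB} showed that this simplicity survives if the relay adds a confidential message for one node. Building on Csisz\'ar and K\"orner \cite{CK}, they found a single-letter secrecy capacity region. An operator who offers this service to one node will want to offer it to both.

For two mutually confidential messages, Liu, Mari\'c, Spasojevi\'c, and Yates gave inner and outer bounds \cite{LMSY}. The capacity region is known for Gaussian MIMO channels \cite{LLPS} and for semi-deterministic channels \cite{GKP}. Without secrecy the two messages lead to Cover's broadcast problem \cite{Cover}, which is solved for more capable channels \cite{EG}, also with receiver side information \cite{AOJ}. For general channels, Marton's inner bound was recently shown to be suboptimal \cite{HLL}. Salek and Smith \cite{SS} gave a characterization with unbounded auxiliary alphabets and asked for an effective bound on their size.

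Several other capacities are now known to be uncomputable. Closest to this work is Xiao's proof that quantum capacity cannot be computed to within one qubit \cite{Xiao}. Peng obtained the corresponding result for relay and one-sided interference channels, as reported in \cite[Sec.~1]{Wyd}. Wydaeghe \cite{Wyd} excluded an error proportional to the number of nodes in large Gaussian networks. For a fixed number of terminals, an additive error says little about the quality of an approximation, since taking parallel copies of a channel magnifies any gap. It leaves open whether capacity can be computed to any prescribed \textit{percentage}.

We show that this is impossible for the \textit{bidirectional broadcast channel (BBC) with two confidential messages}: some fixed relative error, which is very small and which we do not evaluate, cannot be guaranteed over all finite alphabets. The difficulty is not inherited from Cover's problem, since it occurs already for more capable channels. On general channels the same construction also applies without secrecy.

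As in \cite{Xiao}, we start from the undecidable permutation tests of \cite{BCLV,BCV} and let the channel uses of a block be the points on which the permutations act. In our channel, every use creates hash values that couple the signals of the two nodes and cost rate. The relay can halve this cost by producing every hash value twice. The converse shows that a nearly optimal code must do so, and the repetitions define the permutations.\footnote{\textit{Notation:} Logarithms are to base two, bit strings are added modulo two, $[n]:=\{1,\dots,n\}$, and $\triangle$ is the symmetric difference.}

% =====================================================================
\section{Bidirectional Broadcast Channel with Two Confidential Messages}

Let $W(y_1,y_2|x)$ be a memoryless broadcast channel with finite alphabets $\sX,\sY_1,\sY_2$. Node 2 is \textit{more capable} than node 1 if $I(X;Y_2)\geq I(X;Y_1)$ for every input distribution. The relay holds four independent uniform messages. The bidirectional message $M_i$ is known at node $i$ and wanted by the other node. The additional message $M_{ci}$ originates at the relay and is wanted by node $i$.

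\begin{definition}
A \textit{code} of length $n$ consists of a stochastic encoder from $\sM_{c1}\times\sM_{c2}\times\sM_1\times\sM_2$ to $\sX^n$ and of decoders
\[
\sY_1^n\times\sM_1\to\sM_{c1}\times\sM_2,\qquad \sY_2^n\times\sM_2\to\sM_{c2}\times\sM_1 .
\]
Along a sequence of codes, $M_{c1}$ is \textit{confidential} if $\frac1nI(M_{c1};Y_2^n,M_2)\to0$, and $M_{c2}$ is confidential if $\frac1nI(M_{c2};Y_1^n,M_1)\to0$.
\end{definition}

\begin{definition}
The region $\sC_0(W)$ consists of all $\bR=(R_{c1},R_{c2},R_1,R_2)\in\mathbb{R}_+^4$ for which there is a sequence of codes with vanishing average error probability in which $M_{c1},M_{c2},M_2,M_1$ have asymptotically at least these rates. For $\sC_1(W)$ we also require that $M_{c1}$ is confidential, and for $\sC_2(W)$ that both $M_{c1}$ and $M_{c2}$ are.
\end{definition}

The regions are closed and convex, and $\sC_2\subseteq\sC_1\subseteq\sC_0$. With only one additional message the answer is known.

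\begin{theorem}[\cite{WB}]\label{the:WB}
A tuple $(R_{c1},0,R_1,R_2)\in\mathbb{R}_+^4$ lies in $\sC_2(W)$ if and only if
\[
R_{c1}\leq I(V;Y_1|U)-I(V;Y_2|U),\qquad R_i\leq I(U;Y_i),\quad i=1,2,
\]
for some Markov chain $U-V-X-(Y_1,Y_2)$, where $U$ and $V$ take at most $|\sX|+3$ and $|\sX|^2+4|\sX|+3$ values.
\end{theorem}

Let $\sR_{\mathrm{TS}}$ be the convex hull of this region and its counterpart for node 2. Either additional message can be turned into local randomness of the encoder, so $\sR_{\mathrm{TS}}\subseteq\sC_2\subseteq2\sR_{\mathrm{TS}}$. The main result is that the factor two cannot be brought close to one.

\begin{theorem}\label{the:main}
There is an absolute rational constant $c>0$ with the following property for each $k\in\{0,1,2\}$. No algorithm, given a channel $W$ with finite alphabets and rational transition probabilities and a rational tuple $\bR$, answers
\[
\text{``yes'' whenever }\bR\in\sC_k(W)\qquad\text{and}\qquad\text{``no'' whenever }\bR\notin(1+c)\,\sC_k(W).
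\]
This remains true for tuples with $R_1=R_2=0$. For $k=1,2$ it remains true if, in addition, node 2 is more capable than node 1.
\end{theorem}

\begin{remark}
The case $k=1$ shows what Theorem~\ref{the:WB} owes to the side information. A confidential message for node 1 can be combined with a message for node 2 that node 1 knows, and the region is single-letter. If node 1 does not know that message, Theorem~\ref{the:main} applies.
\end{remark}

Call a formula $\sR(W)$ \textit{effective} if the distance from a rational tuple to $\sR(W)$ can be computed to any accuracy from the tuple and $W$.

\begin{corollary}
No effective formula satisfies $\sR(W)\subseteq\sC_k(W)\subseteq(1+\frac c2)\sR(W)$ for all finite channels with rational transition probabilities. For $k=1,2$, none does so for all such channels that are more capable.
\end{corollary}
\begin{IEEEproof}
If $\bR\in\sC_k$, then $\bR/(1+\frac c2)\in\sR$. If $\bR\notin(1+c)\sC_k$, then no point of $\sC_k$ dominates $\bR/(1+c)$. The distance from $\bR/(1+\frac c2)$ to $\sR$ is then at least the smallest positive coordinate of $\bR/(1+\frac c2)-\bR/(1+c)$. An effective formula would thus separate the two cases.
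\end{IEEEproof}

% =====================================================================
\section{Channel Design and Coding Strategy}

In this section we associate channels with a permutation test and show which rates are achievable if the test can be passed.

\subsection{Permutation Tests}

Fix a finitely generated free group. Let $S$ consist of the identity $1$, the generators, and their inverses, and let $\Gamma_k$ be the set of elements of length at most $k$. An \textit{action} is a homomorphism $w\mapsto\sigma_w$ into the permutations of a nonempty finite set. A \textit{test} consists of a set $\sE\subseteq\Gamma_r$, $r\geq1$, and a family $\sD$ of subsets of $\sE$. A point $i$ \textit{passes} if $\{w\in\sE:\sigma_wi=i\}\in\sD$. An action is \textit{perfect} if every point passes.

\begin{theorem}[{\cite[Thms.~7.3, 7.4]{BCLV}, \cite[Thm.~2.31]{BCV}}]\label{the:BCLV}
From a Turing machine one can compute a test with the following property. If the machine halts, there is a perfect action. Otherwise there is a $\delta>0$ such that in every action at least a fraction $\delta$ of the points fails.
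\end{theorem}

This is the form given in \cite[Prop.~2]{Xiao}, with all challenges of positive weight combined into one. The gap $\delta$ depends on the machine. We first replace it by an absolute constant. The idea is that of Dinur's graph powering \cite{Dinur}, but level sets as in \cite{Namioka} take the place of expansion.

Let $T\geq1$, $\rho:=(r+2)T$, and $P:=|S|^T$. A sequence $g\in S^T$ also stands for its product. A \textit{labeling} is a map $\lambda$ from $\Gamma_{\rho+T}$ to some set. Its \textit{$k$-view at $u$} is the map $w\mapsto\lambda(wu)$ on $\Gamma_k$. The labeling is \textit{admissible} if
\begin{itemize}
\item $\lambda(u)=\lambda(u')$ implies $\lambda(wu)=\lambda(wu')$ whenever both are defined, and
\item $\{w\in\sE:\lambda(wu)=\lambda(u)\}\in\sD$ for all $u\in\Gamma_T$.
\end{itemize}
Admissibility depends only on which labels are equal.

\begin{lemma}\label{lem:power}
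Let $\lambda_1,\dots,\lambda_n$ be admissible, and let $I\subseteq[n]$ be such that the labels $\lambda_i(1)$, $i\in I$, are distinct. Suppose that for at least $nP/2$ pairs $(i,g)\in I\times S^T$ the $\rho$-view of $\lambda_i$ at $g$ equals the $\rho$-view of some $\lambda_{i'}$ at $1$. Then there is an action in which only a fraction $O(T^{-1/2})$ of the points fails. The implied constant depends only on the test.
\end{lemma}
\begin{IEEEproof}
Let $g_\tau$ be the product of $\tau$ independent uniform elements of $S$. For $\tau\leq T$ and $k\leq\rho$ put
\[
f_{\tau,k}(\nu):=\sum_{i\in I}\prob\{\text{the $k$-view of $\lambda_i$ at $g_\tau$ is }\nu\},\qquad Q(\tau,k):=\|f_{\tau,k}\|_2^2 .
\]
For $\tau<T$ and $s\in S$ define $f^s_{\tau,k}$ in the same way with $sg_\tau$ in place of $g_\tau$. Then $f_{\tau+1,k}$ is the average of the $f^s_{\tau,k}$.

Merging values does not decrease the $\ell_2$-norm of a nonnegative function, so $Q$ is nonincreasing in $k$. The $k$-view at $sg$ determines the $(k-1)$-view at $g$. Hence $\|f^s_{\tau,k}\|_2^2\leq Q(\tau,k-1)$, and by convexity $Q(\tau+1,k)\leq Q(\tau,k-1)$. With $k_\tau:=(r+2)\tau$ and $q_\tau:=Q(\tau,k_\tau)$ this gives
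\[
q_{\tau+1}\leq Q(\tau,k_{\tau+1}-1)\leq q_\tau .
\]
We have $q_0=|I|\leq n$. Moreover $q_T\geq n/4$, since $f_{T,\rho}$ puts mass at least $n/2$ on at most $n$ views. Fix $\tau<T$ with $q_\tau-q_{\tau+1}\leq n/T$.

Put $k:=k_\tau+r$, $f:=f_{\tau,k+1}$, and $f^s:=f^s_{\tau,k}$. The map $(\partial_s\nu)(w):=\nu(ws)$ from $(k+1)$-views to $k$-views carries $f$ to $f^s$, and restriction to $\Gamma_{k_\tau}$ carries $f$ to $f_{\tau,k_\tau}$. The squared norms of $f$, $f^s$, $f_{\tau,k_\tau}$, and $f_{\tau+1,k}$ all lie in $[q_{\tau+1},q_\tau]$. This has two consequences. First, $\|f^s-f^1\|_2^2=O(n/T)$. Second, for each of the maps just named, the sum of $f(\nu)f(\nu')$ over its \textit{collisions}, i.e., over ordered pairs $\nu\neq\nu'$ with the same image, is at most $n/T$.

For $\theta>0$ let $\Omega:=\{f^2>\theta\}$ and $\Omega^s:=\{(f^s)^2>\theta\}\supseteq\partial_s\Omega$. The number of collisions of each map inside $\Omega$ has integral at most $n/T$ over $\theta$, and
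\[
\int|\Omega|\,d\theta\geq\frac n4,\qquad \int|\Omega^s\setminus\partial_s\Omega|\,d\theta\leq\frac{2n}T,\qquad \int|\Omega^s\triangle\Omega^1|\,d\theta=\|(f^s)^2-(f^1)^2\|_1=O\Big(\frac n{\sqrt T}\Big).
\]
Choose $\theta$ such that $\Omega\neq\emptyset$ and all collision numbers and all these set differences are $O(T^{-1/2})|\Omega|$. For each generator $s$ there is then a permutation $\sigma_s$ of $\Omega$ with $\partial_1\sigma_s\nu=\partial_s\nu$ for all but a fraction $O(T^{-1/2})$ of the points $\nu$. These permutations define an action.

A nonexceptional step gives $(\sigma_{s^{\pm1}}\nu)(w)=\nu(ws^{\pm1})$ for $w\in\Gamma_{k-1}$. By induction and a union bound, all but a fraction $O(T^{-1/2})$ of the points $\nu$ are in no collision and satisfy
\[
(\sigma_u\nu)(w)=\nu(wu)\qquad\text{for all }u\in\sE,\ w\in\Gamma_{k_\tau}.
\]
For such a point, $\sigma_u\nu=\nu$ implies $\nu(u)=\nu(1)$. Conversely, if $\nu(u)=\nu(1)$, then by admissibility $\sigma_u\nu$ and $\nu$ agree on $\Gamma_{k_\tau}$, so they are equal. Thus $\nu$ passes.
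\end{IEEEproof}

\subsection{Channel Design}

Let $\eps<1$ be a negative power of two, to be fixed in Section~\ref{sec:end} as an absolute constant. Let $L$ be a positive multiple of $3\eps^{-6}$ and put
\[
c:=\eps^7,\qquad\alpha:=\eps^5L,\qquad\beta:=\eps^6L,\qquad\ell:=PL,\qquad\Delta:=P(\alpha+\beta).
\]
Each channel use has $2P$ \textit{ports}, one \textit{out-port} and one \textit{in-port} for every $g\in S^T$.

A letter $a\in\sA$ consists of a \textit{tag} $t_j\in\{0,1\}^L$ for each port $j$ and an admissible labeling $\lambda$ with values in $[\,|\Gamma_{2(\rho+T)}|\,]\times\{0,1\}^\ell$. Let $e$ be the second component of $\lambda(1)$. The view $\nu_j$ of port $j$ is the $\rho$-view of $\lambda$ at $g$ if $j$ is the out-port $g$, and at $1$ if $j$ is an in-port. We write $a_j:=(t_j,\nu_j)$.

A letter $b\in\sB$ consists of a triple $b_j=(z_j,v_j,v_j')$ of $L$, $\alpha$, and $\beta$ bits for each port. We call $z_j$ the \textit{seed}. Given two hash functions $h$ and $h'$, port $j$ is \textit{satisfied} if
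\[
v_j=h(z_j,t_j)\qquad\text{and}\qquad v_j'=h'(z_j,t_j,\nu_j).
\]
The \textit{visible parts} $\bar t_j$ and $\bar z_j$ of tags and seeds are as follows.
\begin{center}
\begin{tabular}{l|ll}
 & $\bar t_j$ & $\bar z_j$\\\hline
out-port & first third & first two thirds\\
in-port & last two thirds & last third
\end{tabular}
\end{center}
Then $\bar a:=(e,(\bar t_j)_j)$ has $2\ell$ bits and $\bar b:=(\bar z_j)_j$ has $\ell$ bits.

\textit{The channel $W$.} An input is $(a,b,p_1,p_2)$ with all ports satisfied and pads $p_1,p_2\in\{0,1\}^\ell$. At each use the channel draws independent uniformly random functions $F_1:\sB\to\{0,1\}^\ell$ and $F_2:\sA\to\{0,1\}^\ell$. Node $i$ receives $Y_i=(F_i,\tilde Y_i)$, where
\[
\tilde Y_1:=(\bar b,\;p_1+F_1(b)),\qquad \tilde Y_2:=(\bar a,\;p_2+F_2(a)).
\]
These strings have $2\ell$ and $3\ell$ bits.

\textit{The channel $W'$.} Let $m:=\log(1/c)$. The input contains further pads $p_1',\dots,p_m'\in\{0,1\}^{2\ell}$. Node 1 receives $Y_1$ with probability $1-c$ and an erasure otherwise. The channel also produces a copy $(F',\tilde Y')$ of $Y_1$ with a fresh function $F'$, and independent fair bits $s_1,\dots,s_m$. Node 2 receives $Y_2$, $F'$, these bits, and
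\[
O_l:=p_l'+s_l\tilde Y',\qquad l=1,\dots,m.
\]
Both channels have rational transition probabilities and can be computed from the test and $(T,L,h,h')$.

\begin{lemma}\label{lem:capable}
In $W'$, node 2 is more capable than node 1.
\end{lemma}
\begin{IEEEproof}
Fix an input distribution and let $H_l:=H(O_1,\dots,O_l|F',s_1,\dots,s_m)$. The two possible values $p_l'$ and $p_l'+\tilde Y'$ of $O_l$ together determine $\tilde Y'$. Therefore $H_l-H_{l-1}\geq\frac12\big(H(\tilde Y'|F')-H_{l-1}\big)$. The mutual information at node 2 is thus at least $H_m\geq(1-2^{-m})H(\tilde Y'|F')$, and the right-hand side is the mutual information at node 1.
\end{IEEEproof}

\subsection{Achievable Rates}

The target tuples for the two channels are
\[
\bR:=(2\ell-\Delta,\;3\ell,\;0,\;0),\qquad \bR':=\big(2\ell(1-c)-\Delta,\;3\ell-\Delta,\;0,\;0\big).
\]

\begin{lemma}\label{lem:ach}
If the test has a perfect action, then for all $(T,L,h,h')$ we have $\sA\neq\emptyset$, $\bR\in\sC_0(W)$, and $\bR'\in\sC_2(W')$.
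\end{lemma}
\begin{IEEEproof}
We use two coding theorems for independent $V_1,V_2$ with $(V_1,V_2)-X-(Y_1,Y_2)$. Without secrecy, the rates $I(V_1;Y_1)$ and $I(V_2;Y_2)$ are achievable \cite[Ch.~8]{EGK}. With both messages confidential, the rates $I(V_1;Y_1)-I(V_1;Y_2|V_2)$ and $I(V_2;Y_2)-I(V_2;Y_1|V_1)$ are achievable if they are nonnegative \cite{LMSY}. We apply these to blocks of $n$ uses, where $\sigma$ is a perfect action on $[n]$.

Greedily color $[n]$ with $|\Gamma_{2(\rho+T)}|$ colors so that distinct points related by an element of $\Gamma_{2(\rho+T)}$ have different colors. Label each point by its color and an independent uniform string of $\ell$ bits. Let $\lambda_i(u)$ be the label of $\sigma_ui$. Then $\lambda_i(u)=\lambda_i(u')$ exactly if $\sigma_ui=\sigma_{u'}i$, so $\lambda_i$ is admissible.

Pair the out-port $g$ of use $i$ with the in-port $g$ of use $\sigma_gi$. Paired ports have the same view. Give each pair one uniform tag and one uniform seed, and choose all pads uniformly, everything independently. Let $V_1$ consist of the seeds and the pads $p_1$, and $V_2$ of the letters $a$ and the pads $p_2$.

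Both $\tilde Y_1^n$ and $\tilde Y_2^n$ are uniform given the random functions, and $Y_2^n$ depends on the input only through $V_2$. Paired ports have the same hash values, so all hash values together have entropy at most $n\Delta$. Hence
\[
I(V_2;Y_2^n)=3\ell n,\quad I(V_1;Y_2^n|V_2)=0,\quad I(V_1;Y_1^n)\geq(2\ell-\Delta)n,\quad I(V_2;Y_1^n|V_1)\leq\Delta n .
\]
In $W'$ the uniform pads make the $O_l$ independent of everything else, and the erasures cost node 1 at most $2\ell c$ bits per use.
\end{IEEEproof}

% =====================================================================
\section{Weak Converse}

We now show that rates within a factor $1+c$ of the targets produce the situation of Lemma~\ref{lem:power}. In this section all constants implied by $O(\cdot)$ are \textit{absolute}. The length $L$ is taken sufficiently large depending on the test, $T$, and $\eps$, but not on the block length $n$. In particular, a number of bits per channel use that does not grow with $L$ is negligible. A block has $N:=nP$ out-ports and $N$ in-ports, which form the sets $\sO$ and $\sI$. Note that $n\ell=LN$.

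\subsection{Choice of the Hash Functions}

Let $\kappa:=15\alpha$. A random variable is \textit{light given $G$} if the value it takes has conditional probability at most $2^{-\kappa}$ given the value of $G$. We allow an extra value $\bot$, which is never light. At most $2^\kappa$ values are not light. So if $\bar x$ is a function of $x$ that has $k$ bits whenever $x\neq\bot$, then
\begin{equation}\label{eq:light}
H(\bar x|G)\leq1+\kappa+k\,\prob\{x\text{ is light given }G\}.
\end{equation}
The first part of the next lemma is the two-source extractor property of a random function \cite{CG}. The second says that two ports are paid for once only if they coincide.

\begin{lemma}\label{lem:hash}
For all large $L$ there are $h,h'$ such that the following holds for all joint distributions, with lightness understood given $G$.

\textit{i)} $I(t;z,v|G)\geq\alpha\,\prob\{t,z\text{ are light and }v=h(z,t)\}-2$.

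\textit{ii)} Consider two ports $(a_1,b_1)$ and $(a_2,b_2)$. Call a port \textit{active} if it is satisfied and its tag and seed are light. Let $D$ be the number of distinct seeds of active ports. Say that there is a \textit{conflict} if both are active, $z_1=z_2$, and $a_1\neq a_2$. Then
\[
I(a_1,a_2;b_1,b_2|G)\geq(\alpha+\beta)\E D+\beta\,\prob\{\text{conflict}\}-4 .
\]
\end{lemma}
\begin{IEEEproof}
Fix the value of $G$. Each event below imposes a condition on an $a$-tuple, a condition on a $b$-tuple, and equations that prescribe $w\leq4\alpha$ bits of $h,h'$ at distinct arguments.
\begin{center}
\begin{tabular}{l|l}
event & $w$\\\hline
the event in i) & $\alpha$\\
a given port is active & $\alpha+\beta$\\
both ports are active and $z_1\neq z_2$ & $2\alpha+2\beta$\\
conflict (ignoring the equation for $v_2$) & $\alpha+2\beta$
\end{tabular}
\end{center}
We claim that $h,h'$ can be chosen so that each event has probability at most $3\cdot2^{-w}$ whenever the two tuples are independent.

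Let $k:=2^{5\alpha}$. Take a list of at most $k$ $a$-tuples and a list of at most $k$ $b$-tuples that obey the conditions $z_1\neq z_2$, $z_1=z_2$, or $a_1\neq a_2$ of the event. Call the lists \textit{disjoint} if no two $a$-tuples share a tag and no two $b$-tuples share a seed. For disjoint lists and uniformly random $h,h'$, the at most $k^2$ combinations satisfy their equations independently with probability $2^{-w}$. By Chernoff's bound, more than $2k^22^{-w}$ of them do so with probability at most $\exp(-k2^\alpha/3)$. There are at most $2^{CkL}$ pairs of lists, with $C$ independent of $L$. As $2^\alpha/L\to\infty$, some $h,h'$ meet the bound $2k^22^{-w}$ for all disjoint lists and all four events.

Now draw $k$ independent samples from each of the two given distributions and discard those that violate their condition, which includes lightness. The remaining lists are disjoint except with probability $4k^22^{-\kappa}\leq2^{-w}$. Taking the expected number of combinations in the event proves the claim.

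Finally, $I(a;b)\geq\E f(a,b)-\log\E'2^{f(a,b)}$ for every function $f$, where $\E'$ refers to the product of the marginals. For i), let $f$ be $\alpha$ times the indicator of the event, so that $\E'2^f\leq4$. For ii), let $f=(\alpha+\beta)D+\beta\mathbf{1}\{\text{conflict}\}$, so that $\E'2^f\leq1+4\cdot3$.
\end{IEEEproof}

From now on $h$ and $h'$ are chosen in this way.

\subsection{From Codes to Weakly Dependent Blocks}

\begin{lemma}\label{lem:code}
Suppose that $\bR\in(1+c)\sC_0(W)$ or $\bR'\in(1+c)\sC_1(W')$. Then for some $n$ there are random blocks $A\in\sA^n$ and $B\in\sB^n$ with
\begin{subequations}\label{eq:hyp}
\begin{gather}
H(\bar A)\geq2LN-O(\eps^2LN),\qquad H(\bar B)\geq LN-O(\eps^2LN),\label{eq:hypa}\\
\E|\{\text{unsatisfied ports}\}|=O(\eps^2N),\label{eq:hypb}\\
I(A;B)\leq(\alpha+\beta)N+O(\eps\beta N).\label{eq:hypc}
\end{gather}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
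Take codes for the target rates divided by $1+c$. By Fano's inequality and averaging, we may fix the bidirectional messages and, in the second case, assume that $M_{c1}$ has mutual information $o(n)$ with the output of node 2 together with $M_{c2}$. Let $A^0,B^0$ be the transmitted blocks, let $F$ collect all functions $F_1,F_2$, and put
\[
d_1:=n\ell-H(\bar B^0),\qquad d_2:=2n\ell-H(\bar A^0),\qquad E_i:=H(\tilde Y_i^n|M_{ci},F).
\]
All four numbers are nonnegative. Undoing the erasures only helps node 1, so for both channels Fano's inequality gives
\begin{equation}\label{eq:node1}
d_1+E_1\leq n(2\ell-R_{c1})+o(n)\leq n\Delta+O(cn\ell).
\end{equation}
For $W$ it likewise gives $d_2+E_2=O(cn\ell)$.

For $W'$, let $Z_l$ consist of $M_{c2}$, $\tilde Y_2^n$, $O_1^n,\dots,O_{l-1}^n$, and all random functions and bits shown to node 2. Let $O_l^*$ be the sequence that would replace $O_l^n$ if all $n$ bits $s_l$ were complemented. Complementing them does not change their distribution, so secrecy gives $I(M_{c1};Z_l,O_l^*)=o(n)$. But $O_l^n+O_l^*$ is the sequence of the $\tilde Y'$, from which $M_{c1}$ can be decoded given $Z_l$. Hence
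\[
H(O_l^n|Z_l)\geq I(M_{c1};O_l^n|Z_l,O_l^*)\geq nR_{c1}-o(n).
\]
Since $O_l^n$ has $2\ell n$ bits and $m=O(1/\eps)$, Fano's inequality at node 2 yields
\[
d_2+E_2\leq n(3\ell-R_{c2})+mn(2\ell-R_{c1})+o(n)=O(\eps^4n\ell).
\]
So $d_i+E_i=O(\eps^4n\ell)$ for $i=1,2$ and both channels.

Next we estimate $B^0$ from $(M_{c1},Y_1^n)$. At use $i$, let $q$ be the conditional distribution of $(b,p_1)$ given $(M_{c1},Y_1^{i-1})$. Two different values give the same $\tilde Y_1$ with probability at most $2^{-\ell}$ over the current function $F_1$. Choose a value with $q>2^{-\ell/2}$ that is consistent with the output. If there is none, choose any letter with the right visible part. If the true value has $q>2^{-\ell/2}$, this errs with probability at most $2^{-\ell/2}$. If it has $q\leq2^{-\ell/2}$, the conditional probability of its output has mean at most $2^{1-\ell/2}$. By Jensen's inequality, the $i$th term in the chain rule for $E_1$ is therefore at least $(\ell/2-1)\prob\{q\leq2^{-\ell/2}\}$.

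The resulting estimate $B$ has $\bar B=\bar B^0$ and $O(\eps^4n)$ wrong letters in expectation. In the same way we get an estimate $A$ from $(M_{c2},Y_2^n)$. The pair $(A,B)$ has $O(\eps^4N)$ unsatisfied ports in expectation. Further,
\[
I(A;B|F)\leq I(M_{c2},\tilde Y_2^n;M_{c1},\tilde Y_1^n|F)\leq I(M_{c2},\tilde Y_2^n;M_{c1}|F)+E_1 .
\]
The first term on the right is at most $E_2=O(cn\ell)$ for $W$, and it is $o(n)$ for $W'$. With (\ref{eq:node1}) and $cn\ell=\eps\beta N$ we obtain (\ref{eq:hypc}) on average over $F$, for large $n$.

Finally, condition on a value of $F$ that minimizes the mutual information plus $\eps^3L$ times the expected number of unsatisfied ports. This sum is still at most $(\alpha+\beta)N+O(\eps\beta N)$, which gives (\ref{eq:hypb}) and (\ref{eq:hypc}). The visible parts are independent of $F$, which gives (\ref{eq:hypa}).
\end{IEEEproof}

\subsection{Recovering the Pairs}

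Fix $(A,B)$ as in Lemma~\ref{lem:code}. We write $\HL:=H/L$, and $x\lesssim y$ for $x\leq y+O(\eps N)$, and $x\approx y$ if this holds in both directions. For a random set $C$ of ports, $z_C$ denotes the set $C$ together with $(z_j)_{j\in C}$, and similarly for other variables. The set itself costs only $2N$ bits, however it depends on $(A,B)$.

By (\ref{eq:hypa}), the visible parts have almost full entropy. Thus every random set with $\E|C\cap\sO|=x$ and $\E|C\cap\sI|=y$ satisfies
\begin{equation}\label{eq:spread}
\HL(\bar z_C)\approx\frac{2x+y}3,\qquad \HL(\bar t_C)\approx\frac{x+2y}3 .
\end{equation}
Since $I(A;B)=O(\eps^5LN)$, the entropies $H(\bar t_j|B)$ fall short of their maxima by $O(\eps^2LN)$ in total. So if each $G_j$ is a function of $B$, then (\ref{eq:light}) gives
\begin{equation}\label{eq:tags}
\sum_j\prob\{t_j\text{ is not light given }G_j\}=O(\eps^2N).
\end{equation}
The same holds for the seeds and functions of $A$.

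The first step shows that the seeds of any set of out-ports determine the seeds of equally many in-ports.

\begin{lemma}\label{lem:closure}
For each $K\subseteq\sO$ there is a set $\phi(K)\subseteq\sI$, which is a function of $(A,B)$, such that with $U(K):=(\sO\setminus K)\cup(\sI\setminus\phi(K))$
\begin{subequations}
\begin{gather}
\E|\phi(K)|\approx|K|,\qquad \HL(z_{\phi(K)}|z_K)\approx0,\label{eq:cla}\\
\HL(z_K|\bar z_{K\cup\phi(K)})\approx0,\qquad \HL(t_{U(K)}|\bar t_{U(K)})\approx0.\label{eq:clb}
\end{gather}
\end{subequations}
Moreover, $\HL(z_\sO)\approx N$ and $\HL(t_\sI)\approx N$.
\end{lemma}
\begin{IEEEproof}
We bound both terms of $I(A;B)=I(A;b_K)+I(A;B|b_K)$.

For the first term, reveal the $b_j$, $j\in K$, one at a time, and let $G_j$ be the earlier ones. By (\ref{eq:light}), $H(b_j|G_j)\leq L\,\prob\{z_j\text{ light}\}+O(\alpha)$. Lemma~\ref{lem:hash}\,i), (\ref{eq:hypb}), and (\ref{eq:tags}) give
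\begin{equation}\label{eq:first}
I(A;b_K)\geq\sum_{j\in K}I(t_j;b_j|G_j)\geq\alpha\big(\HL(z_K)-O(\eps^2N)\big).
\end{equation}

For the second term, number all $2N$ ports and define bits $\xi_j$ recursively. Put $\xi_j=1$ if the value of $z_j$ has conditional probability at most $2^{-2\kappa}$ given $(A,b_K,\xi^{j-1})$, and $\xi_j=0$ otherwise. Let $U:=\{j:\xi_j=1\}$ and let $C\supseteq K$ be its complement. The chain rule gives $H(z_C|A,b_K)\leq2N(1+2\kappa)$. Both $I(A;B)$ and the entropy of all hash values are $O(\alpha N)$, so
\begin{equation}\label{eq:closed}
\HL(z_C|z_K)\approx0 .
\end{equation}

Let $t_j^*$ be $t_j$ if $\xi_j=1$ and $\bot$ otherwise, and now put $G_j:=(b_K,t_1^*,\dots,t_{j-1}^*)$. This is a function of $(A,b_K,\xi^{j-1})$. Hence the probability that $\xi_j=1$ while $z_j$ is not light given $G_j$ is at most $2^\kappa2^{-2\kappa}$. By Lemma~\ref{lem:hash}\,i), (\ref{eq:light}), and (\ref{eq:hypb}),
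\begin{equation}\label{eq:second}
I(A;B|b_K)+2N\geq I(t_U;B|b_K)\geq\sum_jI(t_j^*;b_j|G_j)\geq\alpha\big(\HL(t_U|b_K)-O(\eps^2N)\big).
\end{equation}
Here $\HL(t_U|b_K)\approx\HL(t_U)$, as $I(t_U;B)\leq I(A;B)+2N$.

Since $\beta=\eps\alpha$, we get $\HL(z_K)+\HL(t_U)\lesssim N$ from (\ref{eq:first}), (\ref{eq:second}), and (\ref{eq:hypc}). Let $x:=\E|C\cap\sO|\geq|K|$ and $y:=\E|C\cap\sI|$. By (\ref{eq:spread}) and (\ref{eq:closed}),
\[
\frac{2x+y}3\lesssim\HL(z_C)\lesssim\HL(z_K)\lesssim N-\HL(t_U)\lesssim\frac{x+2y}3 .
\]
Thus $x\lesssim y$. As also $\HL(z_K)\leq|K|\leq x$, all terms of this chain, as well as $x$ and $y$, are $\approx|K|$.

Put $\phi(K):=C\cap\sI$. The sets $C$ and $U$ differ from $K\cup\phi(K)$ and $U(K)$ in $x-|K|\approx0$ ports in expectation. This gives (\ref{eq:cla}). Comparing $\HL(z_C)\approx|K|$ and $\HL(t_U)\approx N-|K|$ with (\ref{eq:spread}) gives (\ref{eq:clb}). The choice $K=\sO$ gives $\HL(z_\sO)\approx N$.

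Finally, (\ref{eq:spread}) is unchanged if tags and seeds, and at the same time $\sO$ and $\sI$, are exchanged. The argument above applies with $A$ and $B$ exchanged and with $t_j$ and $b_j$ exchanged. For $K=\sI$ it gives $\HL(t_\sI)\approx N$.
\end{IEEEproof}

Next we show that $\phi$ comes from a bijection which can be revealed without revealing much about $(A,B)$. We use H{\aa}stad's three-query dictatorship test \cite{Hastad} and conditionally independent copies as in \cite{ZY}.

\begin{lemma}\label{lem:match}
There are a random variable $G$ and a bijection $\pi:\sO\to\sI$, which is a function of $G$, such that
\[
I(A;B|G)\leq I(A;B),\qquad I(A,B;G)=I(A;B),\qquad \HL(z_{\pi(K)}|z_K,G)\approx0,
\]
where $K$ is a uniformly random subset of $\sO$ independent of $(A,B,G)$.
\end{lemma}
\begin{IEEEproof}
\textit{Unions.} Consider up to three random sets $K_l\subseteq\sO$. Each of them is independent of $(A,B)$, but their joint dependence on $(A,B)$ is arbitrary. Let $K_*:=\bigcup_lK_l$ and $J_*:=\bigcup_l\phi(K_l)$. By (\ref{eq:spread}) and (\ref{eq:cla}),
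\begin{equation}\label{eq:hall}
\tfrac13(2\E|K_*|+\E|J_*|)\lesssim\HL(z_{K_*\cup J_*})\lesssim\E|K_*| .
\end{equation}
By $\HL(z_\sO)\approx N$ and (\ref{eq:clb}),
\[
\E|K_*|\lesssim\HL(z_{K_*})\lesssim\HL(\bar z_{K_*\cup J_*})\approx\tfrac13(2\E|K_*|+\E|J_*|).
\]
Hence $\E|J_*|\approx\E|K_*|$.

For $j\in\sI$ let $f_j(K):=-1$ if $j\in\phi(K)$ and $f_j(K):=1$ otherwise. For $i\in\sO$ define $\chi_i(K)$ in the same way from the condition $i\in K$. Applying $\E|J_*|\approx\E|K_*|$ to all subfamilies and expanding the products gives
\begin{equation}\label{eq:moments}
\E\sum_{j\in\sI}\prod_lf_j(K_l)\approx\E\sum_{i\in\sO}\prod_l\chi_i(K_l).
\end{equation}

\textit{A bijection.} For each value of $(A,B)$ expand $f_j=\sum_{Q\subseteq\sO}\hat f_j(Q)\prod_{i\in Q}\chi_i$, so that $\sum_Q\hat f_j(Q)^2=1$. For independent uniform $K_1,K_2$, (\ref{eq:moments}) reads $\E\sum_j\hat f_j(\emptyset)^2\approx0$. Now add $K_3:=K_1\triangle K_2\triangle K_0$, where $K_0$ contains each out-port independently with probability $1/4$. Then
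\[
\E\sum_j\sum_Q2^{-|Q|}\hat f_j(Q)^3\approx N/2 .
\]
Let $\mu_j:=\max_i\hat f_j(\{i\})$, attained at $i=\psi(j)$. The inner sum is at most $\hat f_j(\emptyset)^2+\frac12\max\{\mu_j,\frac12\}$. Since $1-\mu_j\leq4(1-\max\{\mu_j,\frac12\})$, we get for uniform $K$
\[
\E|\phi(K)\triangle\psi^{-1}(K)|=\tfrac12\E\sum_j(1-\mu_j)\approx0 .
\]
The set $K':=K\triangle(\sO\setminus\psi(\sI))$ is also uniform and independent of $(A,B)$, and $\psi^{-1}(K')=\psi^{-1}(K)$. Therefore
\[
N/2\approx\E|\phi(K)\cup\phi(K')|\approx\E|K\cup K'|=N/2+\tfrac12\E|\sO\setminus\psi(\sI)| .
\]
So $\psi$ becomes a bijection after $O(\eps N)$ changes in expectation. Its inverse $\pi_{A,B}$ satisfies $\E|\phi(K)\triangle\pi_{A,B}(K)|\approx0$.

\textit{Decoupling.} Form a Markov chain $B-A-B'-A'$ in which $(A,B')$ and $(A',B')$ are distributed as $(A,B)$. Put $G:=(A',B')$ and $\pi:=\pi_{A',B'}$. The two claims on mutual information follow from the Markov property.

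For fixed $K$, let $J,J',J''$ be the set $\phi(K)$ computed from $(A,B)$, $(A,B')$, and $(A',B')$. Both $J'$ and $J''$ satisfy (\ref{eq:cla}) for the seeds of $B'$. As in (\ref{eq:hall}), $\E|J'\cup J''|\lesssim|K|$, so $\E|J'\triangle J''|\approx0$. Both $J$ and $J'$ satisfy the second part of (\ref{eq:clb}) for the tags of $A$. With $y:=\E|\sI\setminus(J\cap J')|$, this, (\ref{eq:spread}), and $\HL(t_\sI)\approx N$ give
\[
y\lesssim\HL(t_{\sI\setminus(J\cap J')})\lesssim\tfrac13(N-|K|+2y).
\]
Hence $\E|J\cap J'|\gtrsim|K|$ and $\E|J\triangle J'|\approx0$. Averaging over $K$ yields $\E|J\triangle\pi(K)|\approx0$, and the last claim follows from (\ref{eq:cla}).
\end{IEEEproof}

So far only $h$ has been used. The second hash function forces paired ports to carry the same view.

\begin{lemma}\label{lem:equal}
$\E|\{j\in\sO:a_j\neq a_{\pi(j)}\}|=O(\eps N)$.
\end{lemma}
\begin{IEEEproof}
Take $K$ as in Lemma~\ref{lem:match}. Order the pairs $(j,\pi(j))$ with those for $j\in K$ first. Let $G_j$ consist of $G$, $K$, and the $b$-variables of all earlier pairs. Let $D_j$ and conflicts be as in Lemma~\ref{lem:hash}\,ii), applied to pair $j$ given $G_j$. By the chain rule and (\ref{eq:hypc}),
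\begin{equation}\label{eq:budget}
(\alpha+\beta)\,\E\sum_jD_j+\beta\,\E|\{\text{conflicts}\}|\leq I(A;B|G)+4N\leq(\alpha+\beta)N+O(\eps\beta N).
\end{equation}

Let $D_j'$ be the number of distinct light seeds in pair $j$. As in (\ref{eq:light}), $H(b_j,b_{\pi(j)}|G_j)\leq L\,\E D_j'+O(\alpha)$. Since $I(A,B;G)=O(\eps^5LN)$, both (\ref{eq:hypa}) and (\ref{eq:tags}) remain valid given $G$. Together with (\ref{eq:hypb}) they yield
\[
\E\sum_jD_j'\geq N-O(\eps^2N),\qquad \E\sum_j(D_j'-D_j)=O(\eps^2N).
\]
As $\eps^2\alpha=\eps\beta$, inequality (\ref{eq:budget}) now shows that there are $O(\eps N)$ conflicts in expectation and that $\E\sum_jD_j\lesssim N$.

By Lemma~\ref{lem:match}, $\HL(b_{K\cup\pi(K)}|G)\lesssim N/2$. Given $G$ and $b_{K\cup\pi(K)}$, the visible parts of the remaining seeds therefore still have $\HL\gtrsim N/2$, and $N/2$ is their maximum. We use this twice. First, it gives $\E\sum_{j\notin K}D_j\gtrsim N/2$, and hence
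\begin{equation}\label{eq:half}
\E\sum_{j\in K}D_j\lesssim N/2 .
\end{equation}
Second, by subadditivity,
\[
\E\sum_{j\notin K}\big(1-\HL(\bar z_j,\bar z_{\pi(j)}\,|\,b_{K\cup\pi(K)},G)\big)\approx0,
\]
where the entropies are taken for fixed $K$. The law of $K$ given $j\notin K$ is the law of $K\setminus\{j\}$ given $j\in K$. So the same bound holds for the sum over $j\in K$, with the other pairs of $K$ as the condition. It then also holds with the coarser condition $G_j$.

By (\ref{eq:light}), (\ref{eq:tags}), and (\ref{eq:hypb}), both ports are thus active for all but $O(\eps N)$ of the pairs $j\in K$ in expectation. Each such pair has $D_j\geq1$, so by (\ref{eq:half}) only $O(\eps N)$ of them have $D_j=2$. The others have equal seeds, and they have $a_j=a_{\pi(j)}$ unless there is a conflict. This proves the claim for the ports in $K$. It follows for all of $\sO$ because $K$ is uniform and independent of $(A,G)$.
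\end{IEEEproof}

\subsection{Proof of Theorem~\ref{the:main}}\label{sec:end}

Assume the hypothesis of Lemma~\ref{lem:code}. Let $\lambda_1,\dots,\lambda_n$ be the labelings in $A$, and call an out-port $j$ \textit{good} if $\nu_j=\nu_{\pi(j)}$. On $[n]\times\Gamma_{\rho+T}$ consider the equivalence relation generated by
\begin{itemize}
\item $(i,u)\sim(i,u')$ if $\lambda_i(u)=\lambda_i(u')$, and
\item $(i,wg)\sim(i',w)$ for all $w\in\Gamma_\rho$, if the out-port $g$ of use $i$ is good and its partner belongs to use $i'$.
\end{itemize}
Labels are constant on classes. The relation is determined by $G$, the set of good ports, and the equality patterns of the $\lambda_i$. The last two take a number of bits per use that does not depend on $L$.

Let $n'$ be the number of classes that meet $[n]\times\{1\}$. Given the relation, the $n$ strings $e$ are described by $n'\ell$ bits. By (\ref{eq:hypa}) and Lemma~\ref{lem:match}, their entropy given $G$ is at least $n\ell-O(\eps^2n\ell)$. Hence $\E(n-n')=O(\eps^2n)$. With Lemma~\ref{lem:equal},
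\[
\E\big[(n-n')P+|\{\text{out-ports that are not good}\}|\big]=O(\eps N).
\]
The implied constant is absolute. We fix $\eps$ so that the right-hand side is at most $N/2$, and we choose an outcome for which the bracket is at most $N/2$.

Now replace every label $\lambda_i(u)$ by the class of $(i,u)$. This preserves the equality pattern of each $\lambda_i$, hence admissibility, and the views of good ports still agree with those of their partners. Let $I$ contain one index from each of the $n'$ classes. At least $N/2$ out-ports of uses in $I$ are good, so Lemma~\ref{lem:power} applies.

Take the test that Theorem~\ref{the:BCLV} assigns to a Turing machine. If the machine halts, Lemma~\ref{lem:ach} gives for \textit{every} choice of $(T,L,h,h')$
\[
\bR\in\sC_0(W)\qquad\text{and}\qquad\bR'\in\sC_2(W')\subseteq\sC_1(W').
\]
If it does not halt, choose $T$ so large that the fraction in Lemma~\ref{lem:power} is below $\delta$, then $L$ large, and $h,h'$ as in Lemma~\ref{lem:hash}. For this choice either $\sA=\emptyset$, or by the argument above
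\[
\bR\notin(1+c)\sC_0(W)\qquad\text{and}\qquad\bR'\notin(1+c)\sC_1(W')\supseteq(1+c)\sC_2(W').
\]

Suppose that an algorithm as in Theorem~\ref{the:main} exists. Run it in parallel on the instances for all $(T,L,h,h')$, using $(W,\bR)$ if $k=0$ and $(W',\bR')$ otherwise. Stop as soon as it answers ``no'' or $\sA$ is empty. This procedure stops exactly if the machine does not halt, contradicting the undecidability of the halting problem. All instances have $R_1=R_2=0$, and $W'$ is more capable by Lemma~\ref{lem:capable}. \hfill$\blacksquare$

% =====================================================================
\section{Discussion}

A confidential message for one node fits into the bidirectional broadcast phase with a single-letter formula. With a further message for the other node, confidential or not, no effective formula is accurate to within a certain fixed percentage on all finite channels, or even on all more capable ones. Thus no effective hierarchy of inner and outer bounds can have a worst-case ratio that tends to one. The case without secrecy also rules out the effective cardinality bound asked for in \cite{SS}.

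The alphabets in the construction grow with the machine, so the proof does not give a single channel with a noncomputable capacity. The constant $c$ is far from optimized. It remains open whether any effective formula improves on the worst-case factor two that Theorem~\ref{the:WB} and time sharing provide.

\end{document}
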